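# Limits on Inferring Multidimensional Rates of Aging When Rates and Baselines Are Dependent

Claude

*Autonomous unpublished manuscript*

## Abstract

Most studies of aging measure each person once. Pierson et al. (2019) model a person's features at age $t$ as $f(rt)$ plus a time-independent baseline, where $r$ is a vector of aging rates. They prove that an order-isomorphic $f$ is identifiable from such data when the baseline has a known distribution and is independent of the rates. We show that independence cannot be weakened to approximate independence, even with their lognormal rates.

For maps $f(z)=A\log(1+z)$, we construct a baseline distribution under which every row-stochastic matrix $A$, with any number of rates, gives the same cross-section at every age, once rates and baseline are suitably coupled. When this baseline has a large standard deviation $S$, the least maximal correlation needed is of order $\|A\|/S$.

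Identifiability can fail even when the joint law of rates and baseline is known. Take two continuous maps that agree outside a compact set and satisfy a rank condition. Some joint law makes them indistinguishable on a compact age window if and only if their means agree there. This law can be arbitrarily close to independence, with a correspondingly wide baseline.

## 1 Introduction

A basic question about aging is whether the body declines as a whole or as a collection of systems that each keep their own pace. Following people for decades would answer it, but large health datasets are mostly *cross-sectional*: they contain people of many ages, each seen once.

Pierson et al. (2019) showed that such data can be enough. In their model, each person has a vector of aging rates $r$, and their features at age $t$ are $f(rt)+\epsilon$. The term $\epsilon$, which we call the *baseline*, collects the variation unrelated to age. If $f$ and its inverse are monotone and the distribution of $\epsilon$ is known and can be deconvolved, the cross-sections determine $f$.

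Deconvolution requires the baseline to be independent of the rates. This is unlikely to hold exactly, since whatever gives someone strong lungs in youth may also affect how quickly those lungs decline. One might hope that the assumption is only a convenience. The proof uses a single age, while the data cover many. Indeed, if there is known to be just one lognormal rate, the means over an age window determine $f$ under arbitrary dependence (Section 4).

In this paper, we show that multidimensional aging behaves differently. We give two constructions with lognormal rates, and in both the cross-sections agree exactly.

The first (Section 3.1) starts from a dataset in which the features are mutually independent and aging only shifts their distribution. We show that this dataset is produced, at all ages, by $f(z)=A\log(1+z)$ for *every* row-stochastic matrix $A$. The rates stay lognormal and the baseline distribution stays fixed. Only their coupling changes with $A$. The data therefore reveal neither the number of rates nor which features share a rate. For wide baselines, we determine the dependence needed up to a factor that depends only on the spread of the rates.

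The second (Section 3.2) shows that knowing the coupling does not remove the problem. For two maps that differ only on a compact set and satisfy a rank condition, a difference in means is the only obstruction to confusing them on an age window. The joint law is the same for both maps, and it approaches independence as the baseline widens.

## 2 Model

A person's features at age $t$ are
$$x_t=f(rt)+\epsilon\in\mathbb R^d,\qquad \log r\sim\mathcal N(0,\sigma^2I_k),$$
where $f:(0,\infty)^k\to\mathbb R^d$ is continuous and $\sigma>0$ is known. Neither $r$ nor $\epsilon$ changes with age. The *cross-section* at age $t$ is the law of $x_t$. This is the reduced model of Pierson et al. with their prior on $r$, except that $r$ and $\epsilon$ may be dependent. Adding independent measurement noise would preserve every equality of cross-sections below.

**Order isomorphisms.** Write $u\preceq v$ for the coordinatewise order. The map $f$ is *monotone* if $u\preceq v$ implies $f(u)\preceq f(v)$, and an *order isomorphism* if the converse also holds.

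A *loading matrix* is a non-negative $d\times k$ matrix whose rows sum to one. It is *anchored* if its rows include all $k$ standard basis vectors. Scalar functions act on vectors coordinatewise. If $A$ is anchored and the *link* $\phi$ is strictly increasing, then $A\phi(z)$ is an order isomorphism. Such maps belong to the class $\mathcal M$ of Pierson et al. and pass their check for order isomorphism. We write $\|A\|$ for the spectral norm, so $\|A\|\le\sqrt d$.

**Dependence.** The *maximal correlation* $\rho(r,\epsilon)$ is the supremum of the correlation between a square-integrable function of $r$ and one of $\epsilon$. It vanishes only under independence. If the joint law has density $R$ relative to the product of its marginals, Cauchy–Schwarz gives
$$\rho(r,\epsilon)^2\le \mathbb E_{\rm product}(R-1)^2. \tag{1}$$

**Hyperbolic secant laws.** We write $\mathrm{Sech}(\tau)$ for the law with density
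$$n_\tau(y)=\frac1{2\tau\cosh(\pi y/2\tau)}.$$
It has variance $\tau^2$ and characteristic function $1/\cosh(\tau\xi)$.

## 3 Non-identifiability

### 3.1 Known baseline distribution, unknown coupling

Let $m(t)=\mathbb E\log(1+r_1t)$. Our first result is the following.

**Theorem 1.** *There are constants $\tau,C>0$, depending only on $\sigma$, with the following property. For $d\ge2$ and $T>0$, let $Q$ be the law on $\mathbb R^d$ with independent coordinates distributed as $\mathrm{Sech}(d\tau)*\mathcal N(0,T^2)$. Let $S=(d^2\tau^2+T^2)^{1/2}$ be their standard deviation.*

*For every $k\ge1$ and every $d\times k$ loading matrix $A$, there is a coupling of the lognormal rates $r$ with $\epsilon\sim Q$ such that*
$$A\log(1+rt)+\epsilon\ \overset d=\ m(t)\mathbf 1+\epsilon\qquad\text{for all }t\ge0 \tag{2}$$
*and $\rho(r,\epsilon)\le C\|A\|/T$. Conversely, every coupling satisfying (2) has $\rho(r,\epsilon)\ge\sigma\|A\|/(2S)$.*

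The law on the right of (2) depends on neither $A$ nor $k$. Individual trajectories do depend on them, since the change $x_{t'}-x_t$ has covariance proportional to $AA^\top$. If $A$ is a single column of ones, all of a person's features change by the same amount. If $A=I_d$, they change independently. Both maps are analytic order isomorphisms, and their cross-sections are identical.

The characteristic function of $Q$ has no zeros, so deconvolution would be valid under independence. Yet the dependence in Theorem 1 tends to zero as $T$ grows, uniformly over $A$. For $T\ge d\tau$, the upper and lower bounds on it agree up to a factor depending only on $\sigma$.

All proofs are in Appendix A. The main step here is to hide the variation in a single rate.

**Lemma 1.** *Let $\log r\sim\mathcal N(0,\sigma^2)$. There are $\tau,C>0$ and a coupling of $r$ with $b\sim\mathrm{Sech}(\tau)$ such that*
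$$\log(1+rt)+b\ \overset d=\ m(t)+b\qquad\text{for all }t\ge0.$$
*Moreover, $\rho(r,b+G)\le C/s$ whenever $G\sim\mathcal N(0,s^2)$ is independent of $(r,b)$.*

For a different prior, such an identity is easy to see. Let $\alpha,\alpha'$ be i.i.d. positive stable variables of index $a\in(0,1)$, and put $r=\alpha'/\alpha$ and $b=\log\alpha$. Then
$$\log(1+rt)+b=\log(\alpha+t\alpha')\ \overset d=\ a^{-1}\log(1+t^a)+b.$$
People age at different rates, but the population moves rigidly.

For lognormal rates we use the Cifarelli–Regazzini identity. It says that the mean $M_\theta$ of a Dirichlet process with concentration $\theta>0$, centered on the law of $r$, satisfies
$$\mathbb E(1+tM_\theta)^{-\theta}=e^{-\theta m(t)}.$$
At imaginary $\theta$, this has the form of the equality of characteristic functions that we need. We continue the density of $M_\theta$ to imaginary $\theta$, divide by $\cos\tau\theta$, and invert the Fourier transform. The difficulty is to show that the result is non-negative, including in the far tails of $r$.

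Theorem 1 follows by applying the lemma to each rate and then adding independent noise that brings the baseline distribution to $Q$.

### 3.2 Known joint distribution

We now require the two competing models to share the entire joint law of $(r,\epsilon)$.

**Definition 1.** Let $f_1,f_2$ be continuous maps that agree outside a compact subset of $(0,\infty)^k$. Let $J\neq\emptyset$ be the set of features in which they differ. The pair has *full rank* if, for some real $\omega$, the functions
$$w\longmapsto\int_{\mathbb R}e^{\mathrm i\omega y}\,(f_1-f_2)_j\big(e^{y\mathbf 1+w}\big)\,dy,\qquad j\in J,$$
on the hyperplane $\mathbf 1^\perp$ are linearly independent over $\mathbb C$.

The rank condition is automatic when the maps differ in only one feature.

**Theorem 2.** *Let $k\ge2$, let $I\subset(0,\infty)$ be a compact interval of positive length, and let $f_1,f_2$ be a full-rank pair as in Definition 1. The following are equivalent.*

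*(a) $\mathbb E[f_1(rt)-f_2(rt)]=0$ for all $t\in I$.*

*(b) There is a joint law of $(r,\epsilon)$, with the lognormal marginal for $r$, such that*
$$f_1(rt)+\epsilon\ \overset d=\ f_2(rt)+\epsilon\qquad\text{for all }t\in I.$$

*(c) For every $\eta>0$, there is a joint law as in (b) under which $\epsilon$ has exponentially decaying tails and the density relative to the product of the marginals lies in $[1-\eta,1+\eta]$.*

For example, let $\chi\ne0$ be smooth and compactly supported in $(0,\infty)^2$, with $\chi(z_1,z_2)=-\chi(z_2,z_1)$ and partial derivatives in $[-1,1]$. The maps
$$\big(z_1,\ z_2,\ z_1+z_2\pm\chi(z)\big)$$
are order isomorphisms, and no permutation of the rates turns one into the other. Their means agree by symmetry, so (c) applies.

The proof uses two operations on a person's trajectory. Multiplying all rates by a constant shifts it in log-age, and changing the baseline shifts it in feature space. Equality of cross-sections therefore follows from a system of convolution equations on $\mathbb R\times\mathbb R^d$. Convolution is commutative, so Cramer's rule gives signed solutions. A theorem of Malgrange lets us choose one with the correct marginal for $r$. Widening the baseline makes it positive on the range of rates that matters.

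If we may alter the maps at extreme values of $rt$, their values on a typical range can be prescribed freely.

**Corollary 1.** *Let $d>k\ge2$. Let $f_1,f_2$ be $C^2$ monotone maps whose first $k$ features are the same functions $\phi_i(z_i)$, with $\phi_i'>0$. For every compact box $\mathcal B\subset(0,\infty)^k$, there are $C^2$ order isomorphisms that equal $f_1$ and $f_2$, respectively, on $\mathcal B$ and satisfy Theorem 2(c) for every compact window $I$.*

Here people outside the box offset the differences inside it. If such people are rare, the baseline may have to be very wide.

## 4 What remains identifiable

Three short results explain why the constructions use a wide baseline, several rates, and a slowly growing link.

**Weak dependence needs a wide baseline.** Write $\mathrm{sd}$ for standard deviation.

**Proposition 1.** *Let $X_1,X_2,\epsilon_1,\epsilon_2$ be square-integrable random vectors with $\epsilon_1\overset d=\epsilon_2$ and $X_1+\epsilon_1\overset d=X_2+\epsilon_2$. If $\rho(X_i,\epsilon_i)\le\rho$ for $i=1,2$, then for every vector $v$,*
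$$\big|\mathrm{sd}(v^\top X_1)-\mathrm{sd}(v^\top X_2)\big|\le2\rho\,\mathrm{sd}(v^\top\epsilon_1).$$

Apply this to the single-rate and $d$-rate models following Theorem 1, with $v=\mathbf 1/\sqrt d$ and $t\to\infty$. Confusing them at all ages requires maximal correlation at least $\sigma(\sqrt d-1)/(2S)$ in one of the two. Theorem 1 confuses them with at most $C\sqrt d/T$. Thus, for the baseline $Q$ with $T\ge d\tau$, the threshold has order $\sqrt d/S$.

**A single rate is identifiable.**

**Proposition 2.** *Suppose it is known that $k=1$, the baseline has a known finite mean, and $\mathbb E\|f(rt)\|<\infty$ on an age interval of positive length. Then the cross-sections on that interval determine $f$, whatever the coupling.*

**Faster links are identifiable.** No link that grows faster than logarithmically can replace $\log(1+z)$ in Theorem 1.

**Proposition 3.** *Let $\phi$ be increasing with $\limsup_{z\to\infty}\phi(z)/\log z=\infty$, and let $A,A'$ be anchored loading matrices. Suppose $A\phi$ and $A'\phi$ give the same cross-sections at all ages $t>0$, under any baselines and couplings. Then $A$ and $A'$ have the same number of columns and agree up to a column permutation.*

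## 5 Related work

**Identifiability from snapshots.** The closest work is Pierson et al. (2019), whose model and function class we use. Our results do not contradict theirs, which assume independence. Hashimoto et al. (2016) and Nguyen and Malysheva (2026) study when population snapshots determine the drift of a dynamical model. Anchor features also identify nonlinear factor models (Moran et al., 2022; Moran and Krishnan, 2026), and some multivariate signals can be deconvolved from unknown independent noise (Gassiat et al., 2022). Our examples remain non-identifiable with anchors, a known baseline distribution, and a continuum of ages.

**Cross-sectional studies of aging.** Gerontologists have long argued that cross-sectional associations can be poor evidence of correlated change (Hofer and Sliwinski, 2001; Lindenberger et al., 2011; see Molenaar, 2002, for a dissent). That covariance between level and change enters these associations is well understood, and Proposition 1 is a calculation of that kind. Arguments about covariances leave open whether higher moments or nonlinearity could recover the missing information. Our constructions match the entire distribution.

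**Random coefficients.** Masten (2018) showed that the joint law of the coefficients is not point identified in linear systems with random coefficients and a common regressor. For $A=I_d$, exponentiating our model gives such a system. In his setting, the law of the coefficients is the unknown. In ours, the laws of the rates and of the baseline are held fixed, as is their joint law in Theorem 2, and the map $f$ varies.

**Dirichlet means.** The transform and distribution formulas behind Lemma 1 are due to Cifarelli and Regazzini (1990). The inversion symmetry in Appendix A.1 is a case of the duality studied by James et al. (2008). Our contribution is the estimate for complex concentration and the coupling built from it.

## 6 Discussion

We have shown that order isomorphism, a known baseline distribution, and observations at many ages do not make up for a small failure of independence. In the family of Theorem 1, even the number of aging dimensions is lost.

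The baseline distributions in both theorems are constructed, and weak dependence comes at the price of a wide baseline, as Proposition 1 shows it must. We have not computed the constants. The link in Theorem 1 also differs from the sums of powers that Pierson et al. fitted, so we make no claim that their UK Biobank estimates are affected. It remains open whether Theorem 2 extends to all ages at once, and what replaces its criterion when the rank condition fails.

A second visit would separate our examples when $AA^\top$ differs, because within-person differences cancel the baseline whatever its coupling with the rates. This gives a specific use for small longitudinal subsamples: checking the grouping of features inferred from a large cross-section.

## A Proofs

### A.1 Dirichlet means with complex concentration

In this subsection and the next, $r$ is a scalar lognormal variable with density $p$ and distribution function $P$. The constant $C$ depends only on $\sigma$ and may change from line to line.

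Put $L(y)=\mathbb E\log|y-r|$. Extended by zero, $p$ is a Schwartz function, so $L=\log|\cdot|*p$ is smooth on $\mathbb R$. Define
$$q_\theta(y)=\frac{\sin(\pi\theta P(y))}{\pi\theta}\,e^{-\theta L(y)}.$$
This is entire in $\theta$, with $q_0=P$.

We use the following result of Cifarelli and Regazzini (1990), stated as equations (1.2) and (1.4) in James (2010). It applies because $P$ is continuous and $\mathbb E\log(1+r)<\infty$. For each $\theta>0$, there is a probability measure $\mu_\theta$ on $[0,\infty)$ such that
$$\int(1+xt)^{-\theta}\mu_\theta(dx)=e^{-\theta m(t)}\qquad(t\ge0), \tag{3}$$
$$\mu_\theta[0,x]=\theta\int_0^x(x-y)^{\theta-1}q_\theta(y)\,dy. \tag{4}$$

Let
$$\beta(x)=\log\frac{\min(x,1)}{1+|\log x|},$$
and note that $|\beta(x)|\le2|\log x|$.

**Lemma 2.** *There are functions $H_x(\theta)$, for $x>0$, that are holomorphic in $\mathrm{Re}\,\theta>-1$, are real for real $\theta$, and satisfy*
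$$|H_x(\theta)-1|\le C|\theta|e^{C|\theta|}\qquad(x>0,\ |\mathrm{Re}\,\theta|\le\tfrac12), \tag{5}$$
$$\mathbb E\big[(1+rt)^{-\theta}e^{\theta\beta(r)}H_r(\theta)\big]=e^{-\theta m(t)}\qquad(t\ge0,\ |\mathrm{Re}\,\theta|<\tfrac12). \tag{6}$$

*Proof.* For $x\le1$, put $\ell(x)=e^{\beta(x)}=x/(1+|\log x|)$ and
$$H_x(\theta)=\frac1{p(x)}\int_0^x\Big(\frac{x-y}{\ell(x)}\Big)^{\theta}q_\theta''(y)\,dy.$$
For $x>1$, put $H_x=H_{1/x}$. These functions are holomorphic and real as required, and $H_x(0)=1$ because $q_0''=p'$.

*The bound.* On $(0,1]$ we have $|p'|\le Cp/\ell$. We also have $P\le Cp$ there, since $p$ increases on $(0,e^{-\sigma^2}]$ and is bounded below on $[e^{-\sigma^2},1]$. The functions $p,L,L',L''$ are bounded on $[0,1]$. Differentiating $q_\theta$ twice therefore gives
$$|q_\theta''(y)|\le Ce^{C|\theta|}\big(P(y)+p(y)+|p'(y)|\big)\le Ce^{C|\theta|}\frac{p(y)}{\ell(y)}.$$

Let $x\le1$, $\lambda=|\log x|$, and $a=\mathrm{Re}\,\theta\in[-\frac12,\frac12]$. Substituting $y=xe^{-v}$ yields
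$$|H_x(\theta)|\le Ce^{C|\theta|}\int_0^\infty\big((1+\lambda)(1-e^{-v})\big)^a(1+\lambda+v)\,e^{v-v^2/2\sigma^2-\lambda v/\sigma^2}\,dv.$$
Since $v/(1+v)\le1-e^{-v}\le v$, we have $(1-e^{-v})^a\le v^a(1+v)^{1/2}$. In addition,
$$1+\lambda+v\le(1+\lambda)(1+v),\qquad(1+v)^{3/2}e^{v-v^2/2\sigma^2}\le Ce^{-v/\sigma^2}.$$
With $u=(1+\lambda)v$, the integral is thus at most $C\int_0^\infty u^ae^{-u/\sigma^2}du\le C$. Hence $|H_x(\theta)|\le Ce^{C|\theta|}$, uniformly in $x$. This gives (5) directly for $|\theta|\ge\frac12$, and by the Schwarz lemma for $|\theta|\le\frac12$.

*The identity.* First take $0<\theta<\frac12$. Integrate (4) by parts and differentiate, using $q_\theta(0)=q_\theta'(0)=0$. This shows that on $[0,1]$, the measure $\mu_\theta$ has density
$$\int_0^x(x-y)^\theta q_\theta''(y)\,dy=e^{\theta\beta(x)}H_x(\theta)p(x). \tag{7}$$

Since $1/r\overset d=r$, we have $m(t)=\log t+m(1/t)$. Evaluating (3) at $1/t$ then gives
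$$\int(1+t/x)^{-\theta}x^{-\theta}\mu_\theta(dx)=e^{-\theta m(t)}.$$
Letting $t\downarrow0$ shows that $x^{-\theta}\mu_\theta(dx)$ is a probability measure. Its image under $x\mapsto1/x$ has the same transform (3) as $\mu_\theta$.

This transform determines the law of a positive variable $M$. Indeed, it is the Laplace transform of $\Gamma M$ for an independent gamma variable $\Gamma$ of shape $\theta$, and the characteristic function of $\log\Gamma$ has no zeros. So the image equals $\mu_\theta$. For $x>1$ we have $\beta(x)=\log x+\beta(1/x)$, and it follows that the right side of (7) is also the density of $\mu_\theta$ on $(1,\infty)$.

Thus (3) gives (6) for $0<\theta<\frac12$. Both sides of (6) are holomorphic in the open strip, by (5) and the finiteness of all positive and negative moments of $r$. They therefore agree throughout the strip. ∎

### A.2 Hiding a single rate

*Proof of Lemma 1.* For large $\tau\ge2\pi$, define
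$$\kappa_x(y)=\frac1{2\pi\mathrm i}\int_{\mathrm i\mathbb R}e^{\theta y}\,\frac{H_x(\theta)}{\cos\tau\theta}\,d\theta.$$
The integral converges by (5), and it is real because $H_x(\bar\theta)=\overline{H_x(\theta)}$. Replacing $H_x$ by $1$ gives $n_\tau$. So $\kappa_x-n_\tau$ is the same integral with $H_x-1$ in the numerator.

*Positivity.* For $y\ge0$, move the contour for this difference to $\mathrm{Re}\,\theta=-\pi/\tau$. This is justified by (5) and $|\cos\tau\theta|\ge\sinh(\tau|\mathrm{Im}\,\theta|)$.

We cross one pole, at $-\pi/2\tau$. By (5), its residue has modulus at most $C\tau^{-2}e^{-\pi y/2\tau}$. On the new contour, $|\cos\tau\theta|=\cosh(\tau\,\mathrm{Im}\,\theta)$, so the remaining integral is at most
$$Ce^{-\pi y/\tau}\int_{\mathbb R}\frac{(\pi/\tau+|\xi|)e^{C|\xi|}}{\cosh\tau\xi}\,d\xi\le C\tau^{-2}e^{-\pi y/\tau}.$$
For $y<0$, move the contour to the right instead. Since $n_\tau(y)\ge e^{-\pi|y|/2\tau}/(2\tau)$, we obtain
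$$|\kappa_x(y)-n_\tau(y)|\le\frac C\tau\,n_\tau(y)\qquad\text{for all }x>0,\ y\in\mathbb R.$$

Fix $\tau$ so large that $C/\tau\le\frac12$. Then $\kappa_x$ is positive and integrable. Fourier inversion gives, for imaginary $\theta$,
$$\int e^{-\theta y}\kappa_x(y)\,dy=\frac{H_x(\theta)}{\cos\tau\theta}.$$
Taking $\theta=0$ shows that $\kappa_x$ is a probability density.

*The coupling.* Given $r=x$, draw $Y$ from $\kappa_x$ and set $b=Y-\beta(x)$. For imaginary $\theta$, (6) gives
$$\mathbb E\,e^{-\theta(\log(1+rt)+b)}=\frac{e^{-\theta m(t)}}{\cos\tau\theta}.$$
At $t=0$ this says that $b\sim\mathrm{Sech}(\tau)$. For general $t$ it is the claimed equality in law.

*The dependence.* Relative to the product of its marginals, $(r,b)$ has density
$$R_0(x,y)=\frac{\kappa_x(y+\beta(x))}{n_\tau(y)}\in\big[0,\,2e^{|\beta(x)|}\big],$$
because $\log n_\tau$ is $(\pi/2\tau)$-Lipschitz. The corresponding density of $(r,b+G)$ is
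$$R(x,y)=\mathbb E[R_0(x,b)\mid b+G=y].$$

Let $\Delta(y)$ be the total variation distance between the law of $b$ and its conditional law given $b+G=y$. Since $\mathbb ER_0(x,b)=1$, we have $|R(x,y)-1|\le2e^{|\beta(x)|}\Delta(y)$. Pinsker's inequality and the Gaussian channel bound on mutual information give
$$\mathbb E\,\Delta(b+G)^2\le\tfrac12 I(b;b+G)\le\tfrac14\log(1+\tau^2/s^2)\le\frac{\tau^2}{4s^2}.$$
By (1), $\rho(r,b+G)^2\le(\tau^2/s^2)\,\mathbb Ee^{2|\beta(r)|}$, and the expectation is finite. ∎

### A.3 A common baseline for all loading matrices

*Proof of Proposition 1.* Put $a_i=\mathrm{sd}(v^\top X_i)$, $c=\mathrm{sd}(v^\top\epsilon_1)$, and $C_i=\mathrm{Cov}(v^\top X_i,v^\top\epsilon_i)$. Equality of variances gives $a_1^2+2C_1=a_2^2+2C_2$. Since $|C_i|\le\rho a_ic$, we get $|a_1^2-a_2^2|\le2\rho c(a_1+a_2)$, which implies the claim. ∎

**Lemma 3.** *For $d\ge2$ and any $d\times k$ loading matrix $A$, the function*
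$$\xi\longmapsto\frac{\prod_{j=1}^k\cosh\big(\tau(A^\top\xi)_j\big)}{\prod_{i=1}^d\cosh(d\tau\xi_i)} \tag{8}$$
*is the characteristic function of a probability law on $\mathbb R^d$.*

*Proof.* Let $U$ be uniform on $\{-1,1\}^k$, and set
$$g(x)=\mathbb E\prod_{i=1}^dn_{d\tau}\big(x_i+\mathrm i\tau(AU)_i\big).$$
We have $|(AU)_i|\le1$, and $n_{d\tau}$ is holomorphic in the strip $|\mathrm{Im}\,z|<d\tau$. Shifting contours shows that the Fourier transform of $g$ is
$$\frac{\mathbb E\,e^{\tau\xi^\top AU}}{\prod_i\cosh(d\tau\xi_i)},$$
which equals (8). In particular, $\int g=1$.

For real $a,c$ with $|c|<\pi/2$, the identity $\cosh(a+\mathrm ic)=\cosh a\cos c+\mathrm i\sinh a\sin c$ gives $|\arg\cosh(a+\mathrm ic)|\le|c|$. Each factor in the definition of $g$ therefore has argument at most $\pi/(2d)$ in absolute value, and the product has non-negative real part. The symmetry $U\mapsto-U$ cancels the imaginary part. Hence $g\ge0$. ∎

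*Proof of Theorem 1.* Take $\tau$ from Lemma 1, and put $s=T/\|A\|$. Draw the following independently:

- $k$ copies $(r_j,b_j)$ of the pair in Lemma 1;
- $\zeta$ with characteristic function (8);
- $G\sim\mathcal N(0,s^2I_k)$;
- $G'\sim\mathcal N(0,T^2I_d-s^2AA^\top)$.

Set $\epsilon=A(b+G)+\zeta+G'$. By (8), $Ab+\zeta$ has independent $\mathrm{Sech}(d\tau)$ coordinates. Also $AG+G'\sim\mathcal N(0,T^2I_d)$. Hence $\epsilon\sim Q$.

Lemma 1 and independence across $j$ give $\log(1+rt)+b\overset d=m(t)\mathbf 1+b$ as vectors in $\mathbb R^k$. Multiplying by $A$, using $A\mathbf 1=\mathbf 1$, and adding $AG+\zeta+G'$ proves (2).

For independent pairs $(X_j,Y_j)$, the maximal correlation between $(X_j)_j$ and $(Y_j)_j$ equals $\max_j\rho(X_j,Y_j)$ (Witsenhausen, 1975). Since $\epsilon$ is a function of $b+G$ and independent noise,
$$\rho(r,\epsilon)\le\max_j\rho(r_j,b_j+G_j)\le C\|A\|/T.$$

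For the converse, note that $\log(1/t+r_1)\to\log r_1$ in $L^2$ as $t\to\infty$, so $\mathrm{sd}(\log(1+r_1t))\to\sigma$. Apply Proposition 1 with $X_1=A\log(1+rt)$, the constant $X_2=m(t)\mathbf 1$, and a unit vector $v$ with $\|A^\top v\|=\|A\|$. Letting $t\to\infty$ gives $\sigma\|A\|\le2S\rho(r,\epsilon)$. ∎

### A.4 Non-identifiability with a known joint law

We need a standard completeness fact.

**Lemma 4.** *Let $V$ be a non-degenerate centered Gaussian variable, and let $g$ be continuous. If $g(s-V)$ is integrable with mean zero for all $s$ in an interval of positive length, then $g=0$.*

*Proof.* Let $c=\mathrm{Var}\,V$. The two-sided Laplace transform of $g(y)e^{-y^2/2c}$ converges absolutely and vanishes on an interval. The claim follows from uniqueness of that transform. ∎

We also use the following theorem of Malgrange (1956). If $\kappa$ is a nonzero, compactly supported, finite signed measure on $\mathbb R$, then for every entire function $\gamma$ there is an entire function $\psi$ with $\int\psi(z-y)\,\kappa(dy)=\gamma(z)$ for all $z$.

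*Proof of Theorem 2.* Clearly (c) implies (b).

To see that (b) implies (a), let $X\overset d=Y$ be real variables with $X-Y$ bounded. Their truncations to $[-n,n]$ have equal means and differ by at most $|X-Y|$. Dominated convergence gives $\mathbb E[X-Y]=0$. Apply this to each feature.

Now assume (a). We prove (c) in five steps.

*Step 1: convolution equations.* Relabel the features so that $J=\{1,\dots,N\}$. Write $\log r=-V\mathbf 1+W$, where $V\sim\mathcal N(0,\sigma^2/k)$ has density $\gamma$, and $W$ is an independent Gaussian vector on $\mathbf 1^\perp$ with law $\nu$. With $s=\log t$, we have $\log(rt)=(s-V)\mathbf 1+W$. Define
$$D(y,w)=(f_1-f_2)(e^{y\mathbf 1+w}),\qquad F^\lambda(y,w)=\big(\lambda f_1+(1-\lambda)f_2\big)(e^{y\mathbf 1+w}).$$
Let $\mu_{j,w}$ be the signed measure on $\mathbb R\times\mathbb R^d$ obtained by pushing $D_j(y,w)\,dy\,d\lambda$, for $0\le\lambda\le1$, through the map $(y,\lambda)\mapsto(y,F^\lambda(y,w))$. All these measures are supported in one compact set.

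Suppose that $(V,\epsilon)$ has conditional density $\pi_w$ given $W=w$. For $\Psi\in C_c^\infty(\mathbb R^d)$, the fundamental theorem of calculus in $\lambda$ and a change of variables give
$$\mathbb E\Psi(f_1(rt)+\epsilon)-\mathbb E\Psi(f_2(rt)+\epsilon)=\sum_{j=1}^N\int\partial_j\Psi(x)\int(\mu_{j,w}*\pi_w)(s,x)\,\nu(dw)\,dx.$$
It therefore suffices to arrange that
$$\int(\mu_{j,w}*\pi_w)(s,x)\,\nu(dw)=0\qquad(1\le j\le N,\ s\in\log I,\ x\in\mathbb R^d). \tag{9}$$

*Step 2: Cramer's rule.* Let $\hat D_j(w)$ denote the functions in Definition 1. As $c$ ranges over bounded continuous real functions, the vectors $(\mathbb E[\hat D_j(W)c(W)])_{j\le N}$ span $\mathbb C^N$ over $\mathbb C$. Otherwise, a nontrivial combination of the continuous functions $\hat D_j$ would be orthogonal to every $c$, and so would vanish. Choose $c_1,\dots,c_N$ whose vectors form a basis, and let $c_0=1$. Put
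$$M_{jl}=\int c_l(w)\,\mu_{j,w}\,\nu(dw)\qquad(1\le j\le N,\ 0\le l\le N).$$

This is an $N\times(N+1)$ matrix over the commutative ring of compactly supported finite signed measures under convolution. Let $K_l$ be $(-1)^l$ times the minor obtained by deleting column $l$. Expanding a determinant with a repeated row gives
$$\sum_{l=0}^NM_{jl}*K_l=0\qquad(1\le j\le N). \tag{10}$$

*Step 3: the marginal of the rates.* Write $\bar\mu$ for the projection of a measure $\mu$ to the first coordinate. Projection preserves sums and convolutions.

The measure $\bar M_{j0}$ has density $\mathbb ED_j(\cdot,W)$, which vanishes by (a) and Lemma 4. Hence $\bar K_l=0$ for $l\ge1$. On the other hand, the Fourier transform of $\bar K_0$ at $\omega$ is
$$\det\big(\mathbb E[\hat D_j(W)c_l(W)]\big)_{1\le j,l\le N}\ne0.$$
The Gaussian density $\gamma$ is entire. By Malgrange's theorem, after taking real parts, there is a continuous $\psi:\mathbb R\to\mathbb R$ with $\bar K_0*\psi=\gamma$.

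Let $h_T(x)=(2T)^{-d}e^{-\|x\|_1/T}$, and define
$$\tilde\pi_w=\sum_{l=0}^Nc_l(w)\,K_l*(\psi\otimes h_T).$$
By (10), these signed functions satisfy (9). Since $\sum_lc_l(w)\bar K_l*\psi=\gamma$, we also have
$$\tilde\pi_w(v,x)-\gamma(v)h_T(x)=\sum_{l=0}^Nc_l(w)\int\psi(v-y)\big[h_T(x-x')-h_T(x)\big]K_l(dy,dx'). \tag{11}$$
The right side integrates to zero in $x$. Therefore $\int\tilde\pi_w(v,x)\,dx=\gamma(v)$ for every $v$ and $w$.

*Step 4: positivity.* Choose $B$ so that $|s-y|\le B$ whenever $s\in\log I$ and $D(y,w)\ne0$ for some $w$. The $c_l$ are bounded, the $K_l$ have compact support, and
$$|h_T(x-x')-h_T(x)|\le\big(e^{\|x'\|_1/T}-1\big)h_T(x).$$
None of $c_l$, $K_l$, $\psi$ or $B$ depends on $T$, and $\gamma$ is bounded below on $[-B,B]$. So for any $\delta\in(0,1)$, taking $T$ large in (11) gives
$$|\tilde\pi_w(v,x)-\gamma(v)h_T(x)|\le\delta\,\gamma(v)h_T(x)\qquad\text{for }|v|\le B\text{ and all }w,x.$$

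*Step 5: the joint law.* Set $\pi_w=\tilde\pi_w$ for $|v|\le B$, and $\pi_w=\gamma\otimes h_T$ for $|v|>B$. This is a probability density whose first marginal is $\gamma$ for every $w$, so $r$ has exactly the lognormal law. Equation (9) involves only values with $|v|\le B$, so it still holds.

The density of $\epsilon$ lies between $(1-\delta)h_T$ and $(1+\delta)h_T$, which gives exponentially decaying tails. The density relative to the product of the marginals lies between $(1-\delta)/(1+\delta)$ and its reciprocal. Taking $\delta$ small proves (c). ∎

*Proof of Corollary 1.* Put $F_i(u)=f_i(e^u)$, and write $u=y\mathbf 1+w$ as before. Enlarge the box so that it equals $[-a,a]^k$ in these coordinates. Let $\chi\in C_c^\infty(\mathbb R^k)$ take values in $[0,1]$ and equal one near the box.

Choose nonzero functions $g_0,g_{k+1},\dots,g_d\in C_c^\infty(\mathbf 1^\perp)$ with $\mathbb Eg_0(W)=1$ and $\mathbb Eg_j(W)=0$ for $j>k$. Take their supports disjoint from each other and from the projection of $\operatorname{supp}\chi$. Choose $h\in C_c^\infty(\mathbb R)$ with $\int h=1$. For $j>k$, define
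$$\Delta_j=\chi\,(F_{1j}-F_{2j}),\qquad D_j(y,w)=\Delta_j(y,w)-g_0(w)\,\mathbb E\Delta_j(y,W)+h(y)g_j(w).$$

Each $D_j$ is $C^2$ with compact support, equals $F_{1j}-F_{2j}$ on the box, and satisfies $\mathbb ED_j(y,W)=0$. On the support of $g_l$ with $l>k$, the integral $\int D_j(y,w)\,dy$ equals $g_j(w)$ if $l=j$ and zero otherwise. These integrals are therefore linearly independent.

It remains to ensure monotonicity. The function $F_{1j}-D_j$ equals $(1-\chi)F_{1j}+\chi F_{2j}$ plus terms with compact support away from the box. Its gradient is thus non-negative outside some compact set disjoint from the box. Let
$$\Theta(u)=e^{u_1+\dots+u_k}\sum_{i=1}^k(u_i-a)_+^3,\qquad\Lambda(u)=\Theta(u)-\Theta(-u).$$
Then $\Lambda$ is $C^2$ and monotone. It vanishes on the box, and all its partial derivatives are strictly positive off the box. For a large enough constant $c$, the functions
$$\tilde F_{1j}=F_{1j}+c\Lambda,\qquad\tilde F_{2j}=F_{1j}-D_j+c\Lambda\qquad(j>k)$$
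are therefore all monotone.

Keep the first $k$ features unchanged. The resulting maps are order isomorphisms that agree with $f_1$ and $f_2$ on the box. They form a full-rank pair with $\omega=0$ and satisfy (a) on every window, so Theorem 2 applies. ∎

### A.5 Identifiable cases

*Proof of Proposition 2.* If $f_1$ and $f_2$ give the same cross-sections, then $\mathbb E[f_1(rt)-f_2(rt)]=0$ on the interval. Apply Lemma 4 to each coordinate of $y\mapsto(f_1-f_2)(e^y)$. ∎

*Proof of Proposition 3.* There are ages $t_n$ with $\phi(2t_n)-\phi(t_n)\to\infty$. Otherwise, summing over powers of two would bound $\phi(z)/\log z$ from above for large $z$.

Write the two models as $A\phi(rt)+\epsilon$ and $A'\phi(r't)+\epsilon'$. Suppose that $v^\top A=0$, and put $c=A'^\top v$. The law of $v^\top x_t$ does not depend on $t$. So the family $c^\top\phi(r't)$, for $t>0$, is a difference of two tight families and is itself tight.

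Resample the coordinate $r_j'$ independently as $r_j''$ and subtract. It follows that $c_j\big(\phi(r_j't)-\phi(r_j''t)\big)$ is tight. But on the event $\{r_j'\ge2,\ r_j''\le1\}$, which has positive probability, its absolute value at age $t_n$ is at least $|c_j|\big(\phi(2t_n)-\phi(t_n)\big)$. Hence $c_j=0$ for every $j$.

By symmetry, $A$ and $A'$ have the same column space. Anchored matrices have full column rank, so $A'=AM$ for an invertible square matrix $M$. The anchor rows of $A$ show that $M$ is row-stochastic, and those of $A'$ show the same for $M^{-1}$. Thus $M^\top$ is a linear bijection of the probability simplex. It must permute the vertices, so $M$ is a permutation matrix. ∎
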